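# Bounds on the Bayes Efficiency of Maximum Likelihood for Many Equiprobable Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—For two equiprobable signals in Gaussian white noise, the Bayes risk efficiency of maximum likelihood lies between 1/2 and π/4. We prove that the same sharp bounds hold for any number of equiprobable, nonoverlapping positions of a pulse, at every signal to noise ratio. This follows from a more general inequality: if the signals are equiprobable and no three form an obtuse angle, then a draw from the posterior errs less than π/2 times as often as maximum likelihood. No symmetry is needed, and every binary code, linear or not, is covered. For equiprobable signals in arbitrary position we obtain the factor 1.63, provided each signal is decoded correctly with probability at least 0.6. Both factors improve on the classical factor 2.**

***Index Terms*—Bayes risk, efficiency, maximum likelihood, posterior sampling.**

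## I. Introduction

Suppose that one of $M\ge2$ distinct square integrable signals $s_1,\dots,s_M$ is sent, and that the receiver observes

$$dr(t)=s_I(t)\,dt+\sigma\,db(t),\qquad 0\le t\le T.$$

Here $b$ is Brownian motion. Throughout, the index $I$ is uniformly distributed and independent of $b$. Write $p_1,\dots,p_M$ for the posterior probabilities, and put

$$P_e=E\big(1-\max_i p_i\big),\qquad P_s=E\Big(1-\sum_i p_i^2\Big).\tag{1.1}$$

Then $P_e$ is the error probability of maximum likelihood, and $P_s$ is that of a random draw from the posterior. The latter is also the limiting error of the nearest neighbor classifier [3].

The motivating example is the discretized problem of Brown and Liu [2]. A pulse $s$ supported on $[0,W]$ is delayed by $\theta\in\{0,W,\dots,\tau W\}$, and $\theta$ is estimated under squared error. The *efficiency* of the maximum likelihood estimator (mle) is the Bayes risk $B_D(\tau)$ divided by the average risk of the mle. In this problem it equals $P_s/(2P_e)$.

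For $\tau=1$, Theorem 2.4 of [2] shows that the efficiency rises from $1/2$ to $\pi/4$ with the signal to noise ratio. Its proof rests on a one-dimensional integral. For large $\tau$ there is a threshold region in which many false positions compete at once, and that integral no longer describes the risk. We ask whether $\pi/4$ is peculiar to two points, or whether it bounds the efficiency however many signals compete.

Section II answers this for the discretized problem: the bound holds for every $\tau$. Section III gives the main inequality,

$$P_s<\frac{\pi}{2}P_e,\tag{1.2}$$

for all signal sets without obtuse angles, and shows that the constant is sharp for each such set. Section IV treats arbitrary geometry, with an additional error term. We do not prove (1.2) itself in that generality. Section V contains examples, and the proofs are collected in Section VI.

*Earlier Work:* The inequality $P_s\le 2P_e$, valid for every experiment and prior, goes back to Cover and Hart [3]. Versions for decoding appear in Kudekar *et al.* [4, Lemma 3], Liu, Cuff, and Verdú [5], and Muramatsu and Miyake [6]. Scarlett, Martinez, and Guillén i Fàbregas [8] compare the two decoders at the level of error exponents. Alvarado *et al.* [1] obtain the constant $\pi/4$ in the mean square error of a fixed scalar constellation as the noise vanishes. The bounds below are nonasymptotic, and their constants do not depend on the number of signals, the dimension, or the noise level.

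## II. The Discretized Problem

The link between (1.1) and squared error is elementary.

*Lemma 2.1:* Attach real parameter values, with variance $V>0$, to the $M$ signals. Assume either that the signals are equidistant, or that the values are attached by a uniform random permutation known to the observer. Then the Bayes risk is $MVP_s/(M-1)$, and the average risk of the mle is $2MVP_e/(M-1)$.

We therefore call $P_s/(2P_e)$ the efficiency for any signal set. When the signals are not equidistant, this refers to randomly attached parameter values.

In the discretized problem the signals are orthogonal with equal energies. With $Q=\sigma^{-2}\int s^2$, and with $\phi,\Phi$ the standard normal density and distribution function,

$$P_e=1-\int\phi(z)\,\Phi(z+\sqrt Q)^{\tau}\,dz.$$

*Theorem 2.2:* For every $\tau\ge1$ and $Q>0$,

$$1<\frac{12\,B_D(\tau)}{W^2(\tau+1)(\tau+2)\,P_e}<\frac\pi2.\tag{2.1}$$

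Equivalently, the efficiency of the mle lies strictly between $1/2$ and $\pi/4$. For each $\tau$, these are its limits as $Q\to0$ and $Q\to\infty$, respectively.

Thus the Bayes estimator always removes more than 21% of the average risk of the mle. The bounds (2.1) hold below, within, and above the threshold region.

## III. Signals Without Obtuse Angles

Call the signal set *nonobtuse* if

$$\int(s_i-s_j)(s_k-s_j)\,dt\ge0\qquad\text{for all }i,j,k.\tag{3.1}$$

Equivalently, the squared distances between signals satisfy the triangle inequality.

*Theorem 3.1:* For every nonobtuse signal set and every $\sigma>0$,

$$P_e<P_s<\frac\pi2P_e.$$

Neither constant can be improved for any such set.

*Theorem 3.2:* For any fixed signal set, $P_s/P_e\to1$ as $\sigma\to\infty$, and $\liminf_{\sigma\to0}P_s/P_e\ge\pi/2$.

If at each time $t$ the numbers $s_1(t),\dots,s_M(t)$ take at most two values, then the integrand in (3.1) is nonnegative. This gives the following cases.

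*Corollary 3.3:* Inequality (1.2) holds for

1. a rectangular pulse with any finite set of delays, overlapping or not;
2. every binary code sent by antipodal or on–off signaling, with arbitrary known nonzero gains on its coordinates.

## IV. Bounds for Arbitrary Signals

Condition (3.1) ensures that when the observation moves from one signal toward a competitor, no other competitor loses likelihood relative to the first signal. With obtuse angles this can fail. It remains almost true on average, however, if the first signal is usually decoded correctly.

Let $e_j$ be the error probability of maximum likelihood when $s_j$ is sent. Let $P_2$ be the probability that the true signal is not among the two most likely ones, and put

$$P_0=\frac1M\sum_{j:\,e_j>0.4}e_j.$$

*Theorem 4.1:* For every signal set,

$$P_s\le\frac\pi2P_e+0.057\,P_2+\Big(2-\frac\pi2\Big)P_0.\tag{4.1}$$

In particular, if every $e_j\le0.4$, then $P_s<1.63\,P_e$.

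By Theorem 3.2, the constant 1.63 is within 4% of the best possible. We conjecture that the last two terms of (4.1) can be deleted.

## V. Numerical Examples

Consider $n$ uncoded antipodal symbols, each with error probability $\Phi(-\lambda)$. Independence gives

$$P_e=1-(1-\Phi(-\lambda))^n,\qquad P_s=1-(1-2B^*(\lambda))^n,$$

where $B^*$ is the two point Bayes risk tabulated in [2]. Table I is computed from those values.

TABLE I. THE EFFICIENCY $P_s/(2P_e)$ FOR $n$ UNCODED SYMBOLS

| $\lambda$ | $n=1$ | $n=4$ | $n=16$ |
|---|---|---|---|
| 1 | 0.71 | 0.64 | 0.52 |
| 2 | 0.75 | 0.74 | 0.69 |
| 3 | 0.77 | 0.77 | 0.76 |

The assumptions on the prior and the noise cannot simply be dropped. For two signals with prior $(p,1-p)$, $p<1/2$, the ratio of the sampling error to the Bayes error tends to $2(1-p)$ as $\sigma\to\infty$. The same ratio occurs for one equiprobable bit on a binary symmetric channel with crossover probability $p$.

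## VI. Proofs

By sufficiency, we may observe a standard normal vector with mean $a_I\in\mathbf R^n$, where $a_i$ represents $s_i/\sigma$. Let $\phi_i$ be its density under signal $i$, and let $Z=\sum_i\phi_i$. Ties among the $\phi_i$ occur on a null set. Time plays no further role, and the letter $t$ is reused.

At a point where $\phi_i>\phi_j$, associate with the ordered pair $(i,j)$ the quantities

$$x=e^u=\frac{\phi_i}{\phi_j},\qquad t=\frac{x-1}{x+1},\qquad x_k=\frac{\phi_k}{\phi_j}\quad(k\ne i,j),$$

$$R=\sum_{x_k>1}x_k,\qquad \ell=\sum_{x_k\le1}x_k,\qquad S=x+R,\qquad w=\frac xS,\qquad v=\frac RS.$$

Either $R=0$ or $R>1$. For a fixed $j$ that is not the most likely index, the weights $w$ sum to one over $i$. Write $\sum^*$ for summation over pairs with $\phi_i>\phi_j$, and set

$$c=\frac\pi2-1,\qquad \eta=\pi-3,\qquad \varepsilon=0.058.$$

We first write $P_s-(\pi/2)P_e$ as a sum over pairs. For Theorem 3.1, each term is then integrated along lines parallel to $a_i-a_j$, and each point is paired with its mirror image in the bisecting hyperplane.

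*Lemma 6.1:* With $H_0=w\,[\,t-c-tR/(S+1)\,]$,

$$M\Big(P_s-\frac\pi2P_e\Big)=\int\sum\nolimits^*\phi_jH_0\,dy.\tag{6.1}$$

The integral does not decrease if $H_0$ is replaced by

$$H=H_0+\varepsilon w\,\frac{R-1-\ell}{S+\ell}\,\mathbf 1\{R>0\}.\tag{6.2}$$

*Proof:* At a given point, relabel so that $\phi_1>\dots>\phi_M$. Put $Z_j=\sum_{i\le j}\phi_i$ and $h_j=Z_j^{-1}\sum_{i\le j}\phi_i^2$. Then

$$MP_e=\int\sum\nolimits^*\phi_jw\,dy,\qquad M(P_s-P_e)=\int(h_1-h_M)\,dy.$$

Also,

$$h_{j-1}-h_j=\phi_j\sum_{i<j}\frac{\phi_i(\phi_i-\phi_j)}{Z_{j-1}Z_j}=\phi_j\sum_{i<j}w\,\frac{x-1}{S+1}.$$

Since $(x-1)/(S+1)=t-tR/(S+1)$, summing over $j$ proves (6.1).

For $l\ge3$,

$$\sum_{3\le j<l}\frac{\phi_j}{Z-\phi_j}\le\frac{Z_{l-1}-\phi_1-\phi_2}{Z-\phi_2}\le\frac{Z_{l-1}-\phi_1-\phi_l}{Z-\phi_l}\le\sum_{i<l}w\,\frac{R-1}{S+\ell},$$

where the last sum refers to the pairs $(i,l)$. Multiply by $\phi_l$ and sum over $l\ge3$. After the order of summation is reversed, the left side is $\sum^*\phi_jw\,\mathbf 1\{R>0\}\,\ell/(S+\ell)$. Hence the terms added in (6.2), weighted by $\phi_j$, have a nonnegative sum. □

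We need the following functions of $u\ge0$. A dot denotes differentiation in $u$.

$$f=4e^{u/2}\arctan(e^{-u/2})-\pi,\qquad g=t-\eta t^2,\qquad \mu=\frac{g(1+7t)}{16}=\frac{g(4x-3)}{8(x+1)}.$$

Using $\dot t=(1-t^2)/2$, one finds

$$\dot f-\frac f2=c-t,\qquad \dot g-\frac g2=c-t+A,\tag{6.3}$$

where

$$A=\tfrac12(1-t)\,G(t),\qquad G(t)=t-\eta(1+t)(1+2t).$$

For fixed $x$ and $R\ge1$, with $S=x+R$ and $v=R/S$ as before, define

$$D(R)=\frac{tR}{S+1}-\frac{gv}2-A-\varepsilon\,\frac{R-1}S.$$

*Lemma 6.2:* For $x\ge1$ and $R\ge1$, we have $0\le g\le f$ and

$$\frac{tR}{S(S+1)}\le0.037,\tag{6.4}$$

$$A+gv-\frac{tR}{S+1}+\frac{gv}{8x}\le\varepsilon,\tag{6.5}$$

$$D(R)\ge\mu\,\frac{R-t}{S}\ge0.\tag{6.6}$$

*Proof:* The function $G$ is concave, with $G(0)<0<G(1)$. So $A$ changes sign once, from negative to positive. The function $e^{-u/2}(f-g)$ vanishes at $0$ and at infinity, and its derivative is $-e^{-u/2}A$. It is therefore nonnegative.

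For (6.4), observe that

$$S(S+1)-(4x+\tfrac74)R=(R-x-\tfrac38)^2+\tfrac x4-\tfrac9{64}>0.$$

It remains to show that $x-1\le0.037(x+1)(4x+7/4)$. The difference of the two sides is a quadratic with negative discriminant, so this holds.

The left side of (6.5) equals

$$A+v\Big(\frac g{8x}-\eta t^2\Big)+\frac{tR}{S(S+1)}.$$

A discriminant calculation gives $G(t)\le0.24t-0.04$. Hence

$$A\le(1-t)(0.12t-0.02)\le\tfrac1{48}<0.021.$$

Since $g/x\le t/x\le3-2\sqrt2<0.172$, we also have

$$A+\frac g{8x}-\eta t^2\le0.0015+0.14t-0.26t^2<0.021.$$

As $0\le v\le1$, these two bounds and (6.4) prove (6.5).

For (6.6), write

$$SD(R)-\mu(R-t)=\Big(t-\frac g2-A-\varepsilon-\mu\Big)R+(\varepsilon+\mu t-xA)-\frac{tR}{S+1}.$$

By Cauchy–Schwarz, $1/(S+1)\le0.36/(x+1)+0.16/R$. Thus the last fraction is at most $0.18\,t(1-t)R+0.16\,t$. Substituting $x=(1+t)/(1-t)$ shows that the right side is at least $(R-1)G_1+G_2$, where

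$$G_1=\Big(\frac\eta2-0.058\Big)+(\eta-0.2425)t+\Big(0.2425+\frac\eta{16}\Big)t^2-\frac{9\eta}{16}t^3,$$

$$G_2=\eta+(3\eta-0.9025)t+\Big(\frac{41\eta}{16}-0.195\Big)t^2+\frac{7+6\eta}{16}t^3-\frac{7\eta}{16}t^4.$$

Comparing coefficients of each power of $t$ gives

$$G_1\ge(t-0.24)^2(0.21-0.08t),$$

$$G_2\ge(t-0.485)^2(0.598+0.43t-0.062t^2).$$

Both right sides are nonnegative on $[0,1]$. □

The next lemma compares a point with its mirror image. Given $x>1$, positive numbers $x_k$, and numbers $\gamma_k\in[-\frac12,\frac12]$, put

$$Y=\sum_{x_k>1}x_k\gamma_k,\qquad \Delta=\varepsilon\Big(1+\frac{R-1}S\Big).$$

Define $\rho=0$ if $R=0$, and otherwise

$$\rho=w\Big[-D(R)-\frac{\Delta\,\ell}{S+\ell}+\frac{gY}S\Big].\tag{6.7}$$

*Lemma 6.3:* Let primes denote the quantities formed from the same $x$ and from $x_k'=x_kx^{2\gamma_k}$, $\gamma_k'=-\gamma_k$. Then $\rho+\rho'\le0$.

*Proof:* If $Y\le0$ and $Y'\le0$, use (6.6). Otherwise, by symmetry, assume $Y>0$. Some $k$ then has $x_k'>x_k>1$, so both $R$ and $R'$ exceed one.

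In passing from $\{k:x_k>1\}$ to $\{k:x'_k>1\}$, only indices with $\gamma_k>0$ can enter, and only indices with $\gamma_k<0$ can leave. Therefore

$$-Y'\ge\sum_{x_k>1}x_k\gamma_kx^{2\gamma_k}.$$

With $q=S/S'$ we have $w'=qw$, and so

$$\frac{\rho+\rho'}w\le-D(R)-qD(R')-\frac{\Delta\,\ell}{S+\ell}+\frac gS\sum_{x_k>1}x_k\gamma_k\big(1-q^2x^{2\gamma_k}\big).\tag{6.8}$$

If $q\ge1$, the inequality $\gamma x^{2\gamma}\ge\gamma$ bounds the last sum by $(1-q^2)Y\le0$, and we are done.

Suppose $q<1$. Put $b=\min(1,xq)$ and $z=q/b=\max(q,1/x)$. For $0\le\gamma\le\frac12$, Bernoulli's inequality gives

$$q^2x^{2\gamma}\ge b^2z^{2-2\gamma}\ge b^2\,[1-(2-2\gamma)(1-z)].$$

Consequently,

$$\gamma(1-q^2x^{2\gamma})\le\gamma(1-b^2)+b^2\gamma(2-2\gamma)(1-z)\le\tfrac12(1-b^2z).$$

The final bound also holds for $\gamma<0$, when the left side is negative.

Next, $S'\le x+x(R+\ell)\le x(S+\ell)$, so $\ell/(S+\ell)\ge1-b$. Put

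$$\Lambda(z)=\mu\Big[1-\frac{(x+t)z}S\Big].$$

By (6.6), $D(R)\ge\Lambda(1)$ and $D(R')\ge\Lambda(q)\ge\Lambda(z)$. Inserting these bounds in (6.8) and rearranging yields

$$-\frac{\rho+\rho'}w\ge(1-b)\Big[D(R)+\Delta-\frac{gv}2\Big]+b\,C(z)-\frac{gvz}2\,b(1-b),\tag{6.9}$$

where

$$C(z)=\Lambda(1)+z\Lambda(z)-\frac{gv}2(1-z).$$

The bracket in (6.9) is at least $gv/(8x)$ by (6.5). The function $C$ is concave, and $C(1)\ge0$. Since $(x+t)(1+x^{-2})\le x+1$,

$$C(1/x)\ge v\Big[\mu\,\frac{x+1}x-\frac{g(x-1)}{2x}\Big]=\frac{gv}{8x}.$$

Thus $C\ge0$ on $[1/x,1]$, which settles the case $b=1$. If $b<1$, then $z=1/x$. The first two terms on the right of (6.9) then total at least $gv/(8x)$, and the term subtracted is at most $gv/(8x)$. □

*Proof of Theorem 3.1:* The lower bound holds because $\sum p_i^2<\max p_i$ almost surely.

For the upper bound, fix an unordered pair $\{i,j\}$, and let $d=\|a_i-a_j\|$. Use the coordinates

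$$y=y_0\pm u\,\frac{a_i-a_j}{d^2},\qquad u>0,$$

with $y_0$ in the bisecting hyperplane. At both points, the larger of $\phi_i,\phi_j$ is $x=e^u$ times the smaller. The smaller equals

$$\phi_j(y_0)\,e^{-u/2}\,e^{-u^2/(2d^2)}.\tag{6.10}$$

Use unprimed symbols for the plus sign and primed symbols for the minus sign. With $r_k=\phi_k(y_0)/\phi_j(y_0)$,

$$x_k=r_kx^{1/2-\gamma_k},\qquad x_k'=r_kx^{1/2+\gamma_k},\qquad \gamma_k=\frac12-\frac{\langle a_k-a_j,\,a_i-a_j\rangle}{d^2}.$$

Condition (3.1), applied at the vertices $j$ and $i$, gives $|\gamma_k|\le\frac12$. In particular, $R$ and $R'$ are nondecreasing in $u$, with finitely many jumps.

Define

$$\Psi(u)=\begin{cases}e^{-u/2}f,&R=0,\\ e^{-u/2}gw,&R>0.\end{cases}$$

Then $\Psi(0+)=0$, and $\Psi(u)>0$ for $u>0$. All its jumps are downward, because $g\le f$. Between jumps,

$$\dot w=w\Big(\frac v2+\frac YS\Big).$$

Together with (6.2) and (6.3), this gives $H+e^{u/2}\dot\Psi=\rho$, with $\rho$ as in (6.7). The same statements hold for the primed quantities. By Lemma 6.3, for every $U>0$,

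$$\int_0^Ue^{-u/2}(H+H')\,du\le-\Psi(U)-\Psi'(U)<0.$$

The remaining factor $e^{-u^2/(2d^2)}$ in (6.10) is a mixture of the indicators $\mathbf 1\{u<U\}$. Integrating over $U$ and $y_0$ shows that the pair $\{i,j\}$ makes a negative contribution to $\int\sum^*\phi_jH\,dy$. Sum over pairs and apply Lemma 6.1. □

*Proof of Theorem 3.2:* As $\sigma\to\infty$, both error probabilities tend to $1-1/M$.

Now let $\sigma\to0$. Let $d$ be the least distance among the $a_i$, attained by $N$ pairs. The union bound gives $MP_e\le(2N+o(1))\Phi(-d/2)$. On the other hand,

$$MP_s=\sum_{i<j}2\int\frac{\phi_i\phi_j}Z\,dy.$$

For a closest pair, write $y=y_0+u(a_i-a_j)/d^2$ with $u\in\mathbf R$. Its term equals

$$\frac{2\phi(d/2)}d\int e^{-u^2/(2d^2)}\,E\,\frac{\sqrt{\phi_i\phi_j}}Z\,du,$$

where $y_0$ is standard normal in the bisecting hyperplane, centered at the midpoint of the pair.

Every other $a_k$ has squared distance at least $3d^2/4$ from that midpoint. Hence, for fixed $u$, $\sqrt{\phi_i\phi_j}/Z$ tends in probability to $1/(2\cosh(u/2))$, whose integral is $\pi$. By Fatou's lemma and $\Phi(-d/2)\sim2\phi(d/2)/d$, the term is at least $(\pi+o(1))\Phi(-d/2)$. Summing over the $N$ closest pairs completes the proof. □

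*Proof of Lemma 2.1 and Theorem 2.2:* A draw from the posterior has twice the Bayes risk. Under either assumption of the lemma, and for either decision rule, an error is equally likely to involve any ordered pair of distinct parameter labels. The mean squared difference over these pairs is $2MV/(M-1)$. This proves the lemma.

For the theorem, take $M=\tau+1$ and $V=W^2\tau(\tau+2)/12$, and apply Theorems 3.1 and 3.2. □

For Theorem 4.1 we use Prékopa's theorem [7]: integrating a log-concave function over some of its variables leaves a log-concave function. The next lemma replaces (3.1). Its role resembles that of the positivity principle for spin glasses [9], although that principle is not used.

*Lemma 6.4:* Suppose $e_j\le0.4$ and $i\ne j$. Put $d=\|a_i-a_j\|$ and $\kappa=1.28$. Under signal $j$, for each $\xi>0$, the function

$$e^{-\kappa u/d^2}\,E\Big[\frac\xi{\xi+R}\;\Big|\;\log\frac{\phi_i}{\phi_j}=u\Big]$$

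is nonincreasing on $u\ge0$.

*Proof:* Let $E_0$ and $E_k$, $k\ne i,j$, be independent standard exponential variables. For fixed $y$, the number $\xi/(\xi+R)$ is the probability that $y$ belongs to

$$K=\{y:\ x_k\le\max(1,\xi E_k/E_0)\ \text{ for all }k\ne i,j\}.$$

Each $K$ is convex and contains the decision region of $j$. It suffices to prove the assertion with $\mathbf 1_K$ in place of $\xi/(\xi+R)$.

Put $\lambda=d/2$. The variable $z=\lambda+u/d$ is standard normal. By Prékopa's theorem, $\psi(z)=P(K\mid z)$ is log-concave. Moreover,

$$\int_{-\infty}^\lambda\psi(z)\phi(z)\,dz\ge1-e_j\ge0.6.$$

Let $\beta=0.64/\lambda$, so that $\beta/d=\kappa/d^2$. Suppose $\psi(z)e^{-\beta z}$ is larger at $z_2$ than at $z_1$, where $\lambda\le z_1<z_2$. Log-concavity and $\psi\le1$ then give $\psi(z)\le e^{\beta(z-\lambda)}$ for $z\le\lambda$. Hence

$$0.6\le e^{\beta^2/2-0.64}\,\Phi(\lambda-\beta).$$

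We show that the right side is always less than $0.6$.

- If $\beta\le0.5$, it is at most $e^{-0.515}<0.598$.
- If $0.5\le\beta\le0.8$, it is at most $e^{-0.32}\Phi(0.78)<0.57$.
- If $\beta\ge0.8$, then $\beta\ge\lambda$. The bound $\Phi(\lambda-\beta)\le\frac12e^{-(\beta-\lambda)^2/2}$ shows that it is at most $1/2$.

This contradiction proves the lemma. □

*Proof of Theorem 4.1:* Since $H_0\le(1-c)w$, any index $j$ contributes at most $(2-\pi/2)e_j$ to (6.1). This accounts for $P_0$. Now fix $j$ with $e_j\le0.4$, and fix $i\ne j$. Put

$$F(u)=e^{-u/2}f(u),\qquad \omega(u)=e^{-(u-\kappa)^2/(2d^2)}.$$

*Step 1.* We construct a function $m$ with

$$m(0)=0,\qquad 0\le m\le F\omega,\qquad \dot m\le\dot F\omega\quad\text{a.e.}\tag{6.11}$$

The second derivative of $\dot F=e^{-u/2}(c-t)$ is

$$e^{-u/2}\Big[\frac{c-t}4+\frac{(1-t^2)(1+t)}2\Big].$$

This is positive on $[0,2\kappa]$, where $t<0.86$. Also $\dot F(\kappa)>0$, because $\tanh0.64<c$. By convexity of $\dot F$, it follows that $F(\kappa+h)\ge F(\kappa-h)$ for $0\le h\le\kappa$.

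Set $J(u)=-\int_0^uF\dot\omega$. Since $\dot\omega$ is odd about $\kappa$, the last inequality gives $J(\infty)\ge0$. The function $F\omega+J=\int_0^u\dot F\omega$ first increases and then decreases to $J(\infty)$, so it is nonnegative. Take

$$m=F\omega+\min(J,0).$$

Where $J<0$, we have $\dot m=\dot F\omega$. Where $J>0$, we have $u>\kappa$ and therefore $\dot\omega<0$. This proves (6.11).

*Step 2.* Let $\nu_u$ be $e^{-\kappa u/d^2}$ times the conditional law of $R$ given $u$, under signal $j$. Put

$$\Theta(u,R)=m(u)\frac{e^u}{e^u+R},\qquad \Omega(u)=\int\Theta(u,R)\,\nu_u(dR).$$

Lemma 6.4 gives, for $h>0$,

$$\Omega(u+h)-\Omega(u)\le\int[\Theta(u+h,R)-\Theta(u,R)]\,\nu_u(dR).$$

Integrate over $u>0$. The left side becomes $-\int_0^h\Omega=O(h^2)$. Divide by $h$ and let $h\to0$. Dominated convergence applies, since $m$ and $\dot m$ are $O(e^{-u/2})$. We obtain

$$0\le\iint\partial_u\Theta\;\nu_u(dR)\,du\le\iint e^{-u/2}\omega\,w\,(c-t+fv)\;\nu_u(dR)\,du.$$

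Under signal $j$, the density of $u$ is proportional to $e^{-u/2}\omega(u)e^{-\kappa u/d^2}$. Hence $E_j[w(c-t+fv);\,u>0]\ge0$, and so

$$E_j[H_0;\,u>0]\le E_j\Big[w\Big(v(f-t)+\frac{tR}{S(S+1)}\Big);\,u>0\Big].\tag{6.12}$$

*Step 3.* We claim that $\delta=f-t$ never exceeds $0.02$. It satisfies

$$2\dot\delta=\delta+\eta-t(1-t),\qquad \delta(0)=0,\qquad \delta(\infty)=-\eta.$$

A maximum above $0.02$ would require $t(1-t)>0.16$, that is, $0.2<t<0.8$. At $t=0.2$,

$$\delta=4\sqrt{3/2}\,\arctan\sqrt{2/3}-\pi-0.2<0.013.$$

Throughout $0.2\le t\le0.8$, we have $\dot\delta<0$ whenever $\delta<0.018$. So $\delta$ stays below $0.013$ on that interval, and the claim follows.

By the claim and (6.4), the integrand on the right of (6.12) is at most $0.057\,w\,\mathbf 1\{R>0\}$. For fixed $j$, the sum of $w\,\mathbf 1\{u>0,\,R>0\}$ over $i$ is the indicator that at least two signals are more likely than $j$. Summing in (6.1) proves (4.1). The last assertion follows from $P_2\le P_e$. □

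## References

[1] A. Alvarado, F. Brännström, E. Agrell, and T. Koch, "High-SNR asymptotics of mutual information for discrete constellations with applications to BICM," *IEEE Trans. Inform. Theory*, vol. 60, 2014; arXiv:1212.6526.

[2] L. D. Brown and R. C. Liu, "Bounds on the Bayes and minimax risk for signal parameter estimation," *IEEE Trans. Inform. Theory*, vol. 39, 1993.

[3] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inform. Theory*, vol. IT-13, pp. 21–27, 1967.

[4] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, and R. Urbanke, "Comparing the bit-MAP and block-MAP decoding thresholds of Reed-Muller codes on BMS channels," arXiv:1601.06048, 2016.

[5] J. Liu, P. Cuff, and S. Verdú, "On α-decodability and α-likelihood decoder," in *Proc. Allerton Conf. Communication, Control, and Computing*, 2017.

[6] J. Muramatsu and S. Miyake, "On the error probability of stochastic decision and stochastic decoding," arXiv:1701.04950, 2017.

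[7] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

[8] J. Scarlett, A. Martinez, and A. Guillén i Fàbregas, "The likelihood decoder: Error exponents and mismatch," in *Proc. IEEE Int. Symp. Inform. Theory*, 2015.

[9] M. Talagrand, *Spin Glasses: A Challenge for Mathematicians*. Berlin: Springer-Verlag, 2003.
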